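# A Folk Theorem for Three-Player Repeated Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Three players commit, one after another, to algorithms for a $T$-round repeated game with perfect monitoring and no discounting. The third breaks ties in favor of the second. With two players, the long-run value of commitment is given by a linear program. With three, earlier work established hardness of approximation. We prove that, for all three-player games outside a set of measure zero, the first player's value converges as $T\to\infty$. We determine the limit and the whole set of payoffs that she can induce. The answer is a linear program with a one-parameter family of constraints, built from four one-shot minmax functions. It differs from the classical folk theorem because the second player can commit to bribing the third. When two explicit nondegeneracy parameters are bounded away from zero, convergence takes polynomially many rounds. A near-optimal commitment can then be computed in quasi-polynomial time for constant accuracy, and in polynomial time if any one player has a bounded number of actions.

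## 1 Introduction

What can a player gain by committing to an algorithm before a long interaction? For two players, Collina, Arunachaleswaran and Kearns [CAK23] give a clean answer. The leader prescribes a sequence of action pairs and threatens to minmax the follower. As the horizon grows, her value tends to her best feasible payoff subject to one constraint: the follower must receive his threat value.

The same paper considers three players who commit in order. It proves that approximating the value to inverse-polynomial accuracy is NP-hard. That result does not say what the value is, whether it converges, or what a good commitment looks like.

The natural guess is to impose one threat constraint per follower, as the classical folk theorem does. This guess can be wrong by the entire range of the leader's payoff (Section 3.1). The reason is that Player 3 reads Player 2's algorithm, while Player 1's algorithm sees only actions. Player 2 can therefore promise Player 3 a reward for deviating. He can also pay Player 3 to sabotage a punishment, for instance by only pretending to randomize.

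We determine the long-run value despite these possibilities. Throughout, Player 3 breaks ties in favor of Player 2, and all best responses are exact. Our main results are as follows.

- **A folk theorem (Theorem 1).** We give an explicit linear program in terms of the stage game. For almost every game, the payoff vectors that Player 1 can induce converge to its feasible payoffs, and her value converges to its optimum. It does not matter how Player 2 breaks ties. For the exceptional games we prove a necessary condition and a sufficient condition, but we do not determine the limit.
- **Rates and algorithms (Theorem 2).** Suppose that two nondegeneracy parameters $\gamma$ and $\rho$ are positive. Then $\mathrm{poly}(n,1/(\varepsilon\gamma\rho))$ rounds suffice for accuracy $\varepsilon$, where $n$ bounds the number of actions. Finding an $\varepsilon$-optimal commitment reduces to $\mathrm{poly}(1/(\varepsilon\gamma\rho))$ approximate one-shot minmax computations. Conversely, the one-shot minmax value reduces to the long-run value with $\gamma=\rho=1/2$.

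**Our Techniques.** We summarize a commitment of Player 1 by two numbers: the most that Player 2 can obtain against it, and the least to which he can hold Player 3. The task is to find how small both can be at once.

Making the first number small is a bidding contest for the services of Player 3. Player 1 offers him a wage for punishing Player 2, and Player 2 counters with open or hidden collusion. The threat value of Player 2 lies where two curves, indexed by the wage, cross.

The tradeoff between the two numbers gives the other constraints. To prove them necessary, we let Player 2 imitate a punishment of Player 3 while directing him to jointly profitable actions. Occasional lotteries supply the compensation. To prove them sufficient, we nest statistical reviews and prescribed sequences to a constant depth.

## 2 Related Work

Conitzer and Sandholm [CS06] showed that optimal commitment in a one-shot game is tractable for two players and NP-hard for three. Zuo and Tang [ZT15] treated two-player infinitely repeated games. The closest work is [CAK23], whose model we use and whose device of a prescribed sequence backed by threats we extend. To our knowledge, neither convergence nor a formula for the three-player value was known.

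Sequential commitment also appears in common agency [PC09] and in games with smart contracts [HS21]. In the latter model, an earlier contract can condition on a later one. Here it can condition only on play.

For Nash equilibria of repeated games, the folk theorem is efficient with two players [LS05]. With three, the threat values are NP-hard to compute [BCI+10]. They admit a quasi-polynomial approximation scheme [HHMS08], and approximating them within a small constant is as hard as detecting planted cliques [EHV12]. We use these results in Section 5.

Several of our tools are classical. We use approachability [Bla56], rewards for punishers [FM86], statistical reviews [Rad85, Gos95] and recursion on promised payoffs [SS87]. Collina, Fullerton, Liu and Weinberg [CFLW26] characterize approachability by players who randomize independently. They also use equilibria of auxiliary games, for a different purpose.

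| Long horizons | Limit value | Computation |
|---|---|---|
| Two players | LP with one threat constraint [ZT15, CAK23] | Polynomial time |
| Three players | **LP with joint constraints, for almost every game** | NP-hard to high accuracy [CAK23]; **reduces to one-shot minmax when $\gamma,\rho$ are not too small** |

*Table 1. New results are in bold.*

## 3 Notation and Preliminaries

**Definition 1 (Repeated game).** Player $i\in\{1,2,3\}$ has an action set $A_i$ with $2\le|A_i|\le n$ and a payoff $u_i:A\to[0,1]$, where $A=A_1\times A_2\times A_3$. We write $x_i$ for a mixed action and $\alpha$ for a distribution on $A$, and extend $u=(u_1,u_2,u_3)$ by expectation. The game is played for $T$ rounds, and all actions are observed after each round.

A *game playing algorithm* (GPA) chooses actions using the history and private randomness. By Kuhn's theorem, we may treat it as a map from histories to mixed actions.

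**Definition 2 (Outcomes and value).** For a GPA $\sigma$ of Player 1, let $S(\sigma)$ be the compact set of expected total payoff vectors $U$ of profiles $(\sigma,\sigma_2,\sigma_3)$ in which $\sigma_3$ is a best response. Put
$$s(\sigma)=\max_{U\in S(\sigma)}U_2,\qquad r(\sigma)=\min_{U\in S(\sigma)}U_3 .$$
An *outcome* of $\sigma$ is a vector $U\in S(\sigma)$ with $U_2=s(\sigma)$. The *Stackelberg value* $v_T$ is the supremum of $U_1/T$ over all outcomes of all $\sigma$.

Thus Players 2 and 3 play a strong Stackelberg equilibrium of the game that $\sigma$ leaves them. Let $x_1$ be the first mixed action of $\sigma$, and let $\sigma|a$ be its continuation after the profile $a$. Backward induction gives three facts.

- **(F1)** Choose $x_2$ and a vector $U^a\in S(\sigma|a)$ for each $a$. If $x_3$ is supported on maximizers of $a_3\mapsto\mathbb E(u_3(a)+U^a_3)$, then $\mathbb E(u(a)+U^a)\in S(\sigma)$.
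- **(F2)** $r(\sigma)=\min_{x_2}\max_{a_3}\mathbb E\big(u_3(a)+r(\sigma|a)\big)$.
- **(F3)** A best response is a mixture of deterministic best responses. It remains a best response after every history of positive probability.

For a vector $z$ with coordinates $z_2,z_3$, write
$$z[d]=z_2+d\,z_3 .$$
We often view $z$ as the line $d\mapsto z[d]$. *Centering at $z$* means subtracting $z_2$ and $z_3$ from the stage payoffs of Players 2 and 3. This changes no best response.

In each proof, $B\ge1$ bounds the absolute values of the stage quantities in use. Constants in $O(\cdot)$ never depend on the horizon. They are bounded by a fixed polynomial in $n$, the inverse slack $1/\eta$, the magnitudes of the coordinates and multipliers used, and the constants in the hypotheses.

We use Blackwell's argument in the following form. For $f,g:A\to[-B,B]$, let $Z_t\in\mathbb R^2_+$ consist of the positive parts of their sums over the first $t$ rounds. Play *steers* $(f,g)$ if $Z_{t-1}\cdot(f,g)$ has nonpositive conditional expectation in each round $t$.

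**Lemma 1.** *If play steers $(f,g)$ up to a stopping time $\kappa\le L$, then $\mathbb E\|Z_\kappa\|^2\le2B^2L$.*

*Proof.* Since $(x+y)_+^2\le(x_++y)^2$, the process $\|Z_t\|^2-2B^2t$ is a supermartingale up to $\kappa$. ∎

A group of players can steer if, for every $\lambda\in\mathbb R^2_+$, it can make the expectation of $\lambda_1f+\lambda_2g$ nonpositive. By continuity it suffices to check $\lambda_1>0$.

### 3.1 Separation from the Classical Folk Theorem

In each round, Player 1 hands a dollar to Player 2 or to Player 3. Player 2 chooses to *keep* or to *pass*, and passing sends any dollar he receives to Player 3. Player 3 chooses to *work* or to *shirk*. Work costs him a dollar and gives Player 1 her only payoff, which is 1.

Each follower has threat value 0. Paying Player 3 to work yields $(1,0,0)$, so the individual threat constraints allow Player 1 a payoff of 1. However, punishing Player 3 enriches Player 2, who can promise to share the proceeds. We show after Theorem 1 that in fact $v_T\to0$.

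## 4 The Long-Run Stackelberg Value

**Definition 3 (One-shot values).** For $d\in\mathbb R$, with players mixing independently, let
$$G(d)=\min_{x_1}\max_{a_2,a_3}u[d],\qquad K(d)=\min_{x_1,x_2}\max_{a_3}u[d],$$
$$H(d)=\min_{x_1,x_3}\max_{a_2}u[d],\qquad P(d)=\min_{x_1,a_3}\max_{a_2}u[d].$$
Let $V=\min_{x_1,x_2}\max_{a_3}u_3$.

These functions are continuous and nondecreasing, with $H\le P\le G$ and $K\le G$. For $d\ge0$ we have $dV\le K(d)\le1+dV$.

**Definition 4 (Threat value of Player 2).** For a wage $w\in\mathbb R$ and $0\le\mu\le\nu$, let
$$\varphi(w)=\sup_{d\le0}\,(H(d)-dw),$$
$$\psi_{\mu,\nu}(w)=\max\Big\{\max_{0\le d\le\mu}(H(d)-dw),\ P(\mu)-\mu w,\ G(\nu)-\nu w\Big\},$$
and $\psi(w)=\inf_{0\le\mu\le\nu}\psi_{\mu,\nu}(w)$. Set
$$\theta^-=\sup_w\min\{\varphi(w),\psi(w)\},\qquad\theta^+=\inf_w\max\{\varphi(w),\psi(w)\}.$$

Informally, $\varphi(w)$ is the level to which a loyal Player 3, paid $w$, can help hold Player 2. Below the level $\psi(w)$, Player 2 can buy that loyalty. The function $\varphi$ is nondecreasing and $\psi$ is nonincreasing. Also $\varphi(0)=H(0)\le\psi\le G(0)$. Hence $H(0)\le\theta^-\le\theta^+\le G(0)$.

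**Definition 5 (The linear program).** For $\theta\in\mathbb R$ and $c\ge0$, let
$$F_\theta(c)=\min_\alpha\big(\max\{\theta,u_2(\alpha)\}+c\,u_3(\alpha)\big).$$
For $d>0$, a *$d$-offer* is a line $y$ such that
$$y[\mu]\le G(\mu)\ \text{ for all }\mu\ge d,\qquad y[c]\le F_\theta(c)\ \text{ for some }c\in[0,d].$$
Let $Q_\theta(d)$ be the supremum of $y[d]$ over all $d$-offers. The program $\mathrm{LP}(\theta)$ is
$$\begin{aligned}\max_{\alpha\in\Delta(A)}\quad&u_1(\alpha)\\ \text{subject to}\quad&u_2(\alpha)\ge\theta,\\ &u_2(\alpha)+d\,u_3(\alpha)\ge\min\{K(d),Q_\theta(d)\}\quad\text{for all }d>0.\end{aligned}$$
We say $\alpha$ has *margin* $\rho\in\mathbb R$ if the constraints hold after $\rho$ is subtracted from both $u_2(\alpha)$ and $u_3(\alpha)$. The game is *regular* if $\theta^-=\theta^+$ and some $\alpha$ has positive margin in this program. Its optimum is then denoted OPT.

The line $(0,V)$ is always an offer. So the right side of the joint constraint is at least $dV$, and margin $\rho$ implies $u_3(\alpha)\ge V+\rho$. Shifting offers down shows that $Q_\theta\le Q_{\theta+\eta}\le Q_\theta+\eta$ for $\eta\ge0$.

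**Theorem 1.**

*(a) In every game, for each $\varepsilon>0$ and all large $T$, every outcome equals $Tu(\alpha)$ for some $\alpha$ of margin $-\varepsilon$ in $\mathrm{LP}(\theta^-)$.*

*(b) In every game, if $\alpha$ has positive margin in $\mathrm{LP}(\theta^+)$, then Player 1 has GPAs all of whose outcomes equal $Tu(\alpha)+O(T^{2/3})$.*

*(c) Lebesgue-almost every game is regular. In a regular game, the set of outcomes divided by $T$ converges in Hausdorff distance to $\{u(\alpha):\alpha\text{ is feasible for the LP}\}$, and $v_T\to\mathrm{OPT}$.*

The theorem is unaffected by shifting payoffs or scaling them by a common positive factor, so it applies to Section 3.1. There $\theta^\pm=0$ and $K(1)=1$. Passing and shirking give $G(\mu)\ge\mu$, so $(0,1)$ is a 1-offer. The resulting constraint $u_2+u_3\ge1$ excludes all work, and part (a) gives $v_T\to0$.

### 4.1 The LP as an Upper Bound

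We construct responses of Player 2 to an arbitrary commitment. The first is a fallback for use when Player 3 refuses to cooperate.

**Lemma 2.** *For every $\sigma$ and $d\in\mathbb R$, some $U\in S(\sigma)$ has $U[d]\ge TH(d)$. Consequently $\varphi(r(\sigma)/T)\le s(\sigma)/T$.*

*Proof.* Fix $\sigma$. Take a Nash equilibrium of the finite game in which Player 2 receives $U[d]$ and Player 3 receives $U_3$. Its payoff vector lies in $S(\sigma)$. Players 1 and 3 mix independently after each history, so Player 2 could earn $H(d)$ in every round. For $d\le0$ this gives $TH(d)\le U[d]\le s(\sigma)+d\,r(\sigma)$. ∎

In the second response, Player 2 openly proposes a joint plan and lets Player 3 leave it at will. Player 3 leaves only for a high payoff, and then the fallback serves Player 2 well.

**Lemma 3 (Open collusion).** *Let $d\ge0$, $c\le d$, and $z[\mu]\le G(\mu)$ for all $\mu\ge d$. Suppose every $\sigma$ of horizon $\tau\le T$ has some $U\in S(\sigma)$ with $U[c]\ge\tau z[c]-O(T^{2/3})$. Then every such $\sigma$ has some $U\in S(\sigma)$ with*
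$$U[d]\ge\tau z[d]-O(T^{2/3}),\qquad U_3\ge\tau z_3-O(T^{2/3}).$$

In the third response, Player 2 makes Player 3 predictable and exploits the prediction.

**Lemma 4 (Hidden collusion).** *Let $c\le0\le e$ and $\eta>0$. Suppose $H(c)\ge z[c]$, $H(e)\ge z[e]+\eta$, and $P\ge z[\cdot]$ on $[0,e]$. Then $s(\sigma)\ge Tz_2-O(1)$ for every $\sigma$.*

Both proofs are in Appendix A. One of the two responses is always available below $\theta^-$.

**Lemma 5.** *If $\theta<\theta^-$, then $s(\sigma)\ge T\theta-O(T^{2/3})$ for every $\sigma$.*

*Proof.* Choose $w$ and $\eta>0$ with $\varphi(w),\psi(w)\ge\theta+\eta$, and let $z=(\theta,w)$. Some $c\le0$ has $H(c)\ge z[c]$. If $G\ge z[\cdot]$ on $[0,\infty)$, apply Lemma 3 with $d=0$, using Lemma 2 for its hypothesis.

Otherwise choose $\nu\ge0$ with $G(\nu)<z[\nu]$. Let $\mu\le\nu$ be the least nonnegative number with $P(\mu)\le z[\mu]$. Since $\psi_{\mu,\nu}(w)\ge\theta+\eta$, some $e\in[0,\mu]$ has $H(e)\ge z[e]+\eta$. The choice of $\mu$ and the bound $P(e)\ge H(e)$ give $P\ge z[\cdot]$ on $[0,e]$. Apply Lemma 4. ∎

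The next lemma, also proved in Appendix A, yields the joint constraints.

**Lemma 6.** *Let $\theta<\theta^-$, and let $y$ be a $d$-offer for $\theta$ with $y[d]\le K(d)$ and $0\le y_3\le1$. Then every $\sigma$ satisfies*
$$s(\sigma)+d\,r(\sigma)\ge Ty[d]-O(T^{2/3}).$$

*Proof of Theorem 1(a).* An outcome $U$ equals $Tu(\alpha)$, where $\alpha$ is the expected empirical distribution of play. Put $\theta=\theta^--\varepsilon/3$. Lemma 5 handles the first constraint. For $d\ge1/\varepsilon$, we have $U[d]\ge dTV\ge T(K(d)-\varepsilon d)$.

For $d<1/\varepsilon$, choose a $d$-offer with
$$\min\{K(d),Q_\theta(d)\}-\varepsilon/3\le y[d]\le K(d),$$
lowering $y_2$ if necessary. The bound $G(\mu)\le1+\mu$ forces $y_3\le1$. If $y_3<0$, replace $y$ by the constant line $(y[d],0)$, which is still an offer. Since $U[d]\ge s(\sigma)+d\,r(\sigma)$, Lemma 6 gives the constraint for large $T$. Its parameters are $O(1/\varepsilon)$, so the bound is uniform in $d$. ∎

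### 4.2 From an LP Solution to a GPA

Player 1 needs a punishment $\pi$ for Player 2 and a punishment $\chi$ for Player 3. Player 2 must be unable to profit by paying Player 3 to trigger $\chi$.

**Definition 6.** A point $z=(z_2,z_3)$ is *enforceable* if there are $\mu\ge0$ and GPAs $\pi_\tau,\chi_\tau$ for each horizon $\tau$ such that, up to errors $O(\tau^{2/3})$:

- **(E1)** $s(\pi_\tau)\le\tau z_2$;
- **(E2)** $r(\chi_\tau)\le\tau z_3$, and $U[\mu]\le\tau z[\mu]$ for all $U\in S(\chi_\tau)$;
- **(E3)** if $\mu>0$, then $r(\pi_\tau)\ge\tau z_3$.

It is a *joint threat* if this holds with $\mu=0$. Equivalently, a single family has both $s\le\tau z_2$ and $r\le\tau z_3$, up to the same errors.

The next three lemmas are proved in Appendix B. The first uses a prescribed sequence.

**Lemma 7.** *Let $z$ be enforceable.*

*(i) If some $\alpha$ has $u_2(\alpha)\le z_2$ and $u_3(\alpha)=z_3$, then $z$ is a joint threat.*

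*(ii) If $u_i(\alpha)\ge z_i+\eta$ for $i=2,3$, where $\eta>0$, then Player 1 has GPAs all of whose outcomes equal $Tu(\alpha)+O(T^{2/3})$.*

The second hires Player 3 to punish Player 2. His randomization cannot be checked, so he must repay any bad results with a pure action, which can.

**Lemma 8.** *Suppose $\varphi(z_3)\le z_2$ and $\psi_{\mu,\nu}(z_3)\le z_2-\eta$, where $\eta>0$. Then there are GPAs $\pi_T$ with $s(\pi_T)\le Tz_2+O(T^{2/3})$ and $r(\pi_T)\ge Tz_3-O(T^{2/3})$.*

The third enlists Player 2 against Player 3.

**Lemma 9.** *Suppose $\mu\ge0$ and $K\le z[\cdot]$ on $[\mu,\infty)$.*

*(i) If $G(\mu)\le z[\mu]$, then there are GPAs satisfying (E2).*

*(ii) If $y$ is a joint threat with $y[\mu]\le z[\mu]$ and $y_3\ge z_3$, then $z$ is a joint threat.*

These constructions reach every point that satisfies the constraints strictly.

**Lemma 10.** *Let $\theta>\theta^+$, $z_2\ge\theta$ and $V<z_3\le1$. If $z[d]>\min\{K(d),Q_\theta(d)\}$ for all $d>0$, then $z$ is enforceable.*

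*Proof.* Choose $w_0,\mu_0,\nu_0$ and $\eta>0$ with $\varphi(w_0),\psi_{\mu_0,\nu_0}(w_0)\le\theta-2\eta$. Let $\pi^0_\tau$ be the GPAs of Lemma 8 at $(\theta-\eta,w_0)$. Since $r\le\tau$ always holds, they show that $(p,1)$ is a joint threat for every $p\ge\theta$.

**Step 1.** *If $y_2\ge\theta$, then either $y$ is a joint threat, or some family has $s\le\tau y_2$ and $r\ge\tau y_3$ up to $O(\tau^{2/3})$.*

If $\varphi(y_3)\le\theta$, apply Lemma 8 at $(\theta,\max\{w_0,y_3\})$. Otherwise, for large $\tau$, Lemma 2 gives
$$\varphi(r(\pi^0_\tau)/\tau)\le s(\pi^0_\tau)/\tau\le\theta<\varphi(y_3).$$
Thus $r(\pi_\tau^0)<\tau y_3$, and $y$ is a joint threat.

**Step 2.** Call $y$ *covered* if $y_2\ge\theta$ and some $\mu\ge0$ satisfies $G(\mu)\le y[\mu]$ and $K\le y[\cdot]$ on $[\mu,\infty)$. Covered points are enforceable, by Step 1 and Lemma 9(i). Now let
$$E=\{y:\ y_2\ge\max\{\theta,u_2(\alpha)\}\text{ and }y_3\ge u_3(\alpha)\text{ for some }\alpha\}.$$
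*Every covered point $y\in E$ is a joint threat.*

We may assume the second alternative of Step 1. A limit of that family's normalized outcomes gives $\alpha'$ with $u_2(\alpha')\le y_2$ and $u_3(\alpha')\ge y_3$. Mix $\alpha'$ with the distribution witnessing $y\in E$ so that $u_3=y_3$. Lemma 7(i) then applies.

**Step 3.** Let $d\ge0$ be least such that $K\le z[\cdot]$ on $[d,\infty)$. It exists because $z_3>V$. If $d=0$, apply Lemma 9(ii) with $\mu=0$ and $y=(z_2,1)$.

If $d>0$, then $K(d)=z[d]$, and hence $Q_\theta(d)<z[d]$. So no line through $(d,z[d])$ is a $d$-offer. If $z$ is covered, we are done. Otherwise $G>z[\cdot]$ on $[d,\infty)$. As $z$ is not an offer, $z[\cdot]>F_\theta$ on $[0,d]$.

Rotate the line $z$ about $(d,z[d])$, increasing its slope, until it first touches $F_\theta$ at some $c\in[0,d)$. Call the new line $y$. The concave function $F_\theta-y[\cdot]$ is nonpositive on $[0,d]$, zero at $c$ and negative at $d$. It is therefore nonpositive on $[0,\infty)$. The set $E$ is closed, convex and upward closed, with lower support function $F_\theta$. Hence $y\in E$.

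As $y$ is not an offer, $G(\mu)<y[\mu]$ for some $\mu\ge d$. Also $K\le z[\cdot]\le y[\cdot]$ on $[d,\infty)$. Thus $y$ is covered, and Step 2 makes it a joint threat. Lemma 9(ii), with multiplier $d$, shows that $z$ is a joint threat. If $y_3>1$, we use the joint threat $(y_2,1)$ instead, which keeps the coordinates bounded. ∎

*Proof of Theorem 1(b).* Let $\alpha$ have margin $\rho>0$. Apply Lemma 10 with $\theta=\theta^++\rho/4$ and $z_i=u_i(\alpha)-\rho/2$, and then apply Lemma 7(ii). ∎

### 4.3 Almost Every Game Is Regular

The largest wages that Players 1 and 2 can each secure for a cooperating Player 3 are
$$W_1=\max_{x_1,x_3}\min_{a_2}u_3,\qquad W_2=\min_{x_1}\max_{a_2,a_3}u_3 .$$
The values $\theta^\pm$ can differ only if these bids tie. Let $\bar\varphi=\min\{\varphi,1\}$.

**Lemma 11.**

*(i) Let $\zeta>0$. If $|w-W_1|\ge\zeta$, restricting to $d\ge-1/\zeta$ does not change $\bar\varphi(w)$. If $|w-W_2|\ge\zeta$, restricting to $\nu\le1/\zeta$ does not change $\psi(w)$. The two functions are $1/\zeta$-Lipschitz on these respective sets.*

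*(ii) If $|W_1-W_2|\ge\gamma>0$, then $\theta^-=\theta^+=:\theta$. For $\eta\in(0,1)$ and $\zeta=\eta\gamma/40$, there are $w^\pm\in[-1,2]$, at distance at least $\zeta$ from $W_1$ and $W_2$, with*
$$\min\{\bar\varphi,\psi\}(w^-)\ge\theta-\eta,\qquad\max\{\bar\varphi,\psi\}(w^+)\le\theta+\eta.$$

*(iii) For almost every $u_3$, we have $\theta^-=\theta^+$ for all $u_2$.*

**Lemma 12.** *Suppose that no two of the points $(u_2(a),u_3(a))$ share a coordinate and no three are collinear. Then some $\alpha$ has positive margin in $\mathrm{LP}(\theta^-)$.*

The proofs are in Appendix C.

*Proof of Theorem 1(c).* Lemmas 11(iii) and 12 show that almost every game is regular. In a regular game, the distributions of positive margin are dense in the feasible set, by convexity. Convergence follows from (a), (b) and compactness. ∎

## 5 Computing an Approximate Stackelberg GPA

A *threat problem* asks, given $g:A\to[0,1]$, for independent mixed actions of two players that approximately minimize the remaining player's best value of $g$.

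**Theorem 2.** *Suppose $|W_1-W_2|\ge\gamma>0$ and some $\alpha$ has margin $\rho>0$ in $\mathrm{LP}(\theta^+)$. Let $\varepsilon\in(0,1)$ and $\Lambda=1/(\varepsilon\gamma\rho)$. Then the game is regular, and the following hold for all $T\ge T_0$, where $T_0=\mathrm{poly}(n,\Lambda)$.*

*(a) $|v_T-\mathrm{OPT}|\le\varepsilon$.*

*(b) Given rational payoffs and $\varepsilon,\gamma,\rho$, an algorithm finds OPT within $\varepsilon$, together with a GPA whose outcomes all have $U_1\ge T(\mathrm{OPT}-\varepsilon)$. It solves $\mathrm{poly}(\Lambda)$ threat problems to accuracy $1/\mathrm{poly}(\Lambda)$. Its other work, and each round of the GPA, takes time polynomial in the input size, $\Lambda$ and $\log T$.*

*Proof.* Regularity follows from Lemma 11(ii). Let $\eta$ be a small constant multiple of $\varepsilon\rho$, and take $\theta,\zeta,w^\pm$ from that lemma. Mixing with a distribution of margin $\rho$ shows that changing the required margin by $O(\eta)$ changes the optimum by $O(\eta/\rho)$.

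**Upper bound on $v_T$.** Run Lemma 5 at level $\theta-2\eta$ with wage $w^-$. By Lemma 11(i), we may take $|c|\le1/\zeta$. For $t\ge0$ we have $tW_2\le G(t)\le1+tW_2$. If $w^-\le W_2-\zeta$, this gives $e\le\nu\le1/\zeta$. If $w^-\ge W_2+\zeta$, then $z[e]\le H(e)\le G(e)$ gives $e\le2/\zeta$.

All constants in the proof of Theorem 1(a) are therefore $\mathrm{poly}(n,\Lambda)$. For $T\ge T_0$, every outcome has margin $-O(\eta)$, so $v_T\le\mathrm{OPT}+\varepsilon$. The lower bound will follow from (b).

**Approximating the program.** Let $\delta=\eta\zeta/4$. Take a $\delta/4$-net, in the $\ell_1$ norm, of the weights $(\lambda_2,\lambda_3)$ with $\lambda_2\ge0$ and $\lambda_2+|\lambda_3|=1$. For each weight, solve the four problems of Definition 3 for $\lambda_2u_2+\lambda_3u_3$ to accuracy $\delta/2$. Those for $G$ and $P$ need only linear programming. Those for $H$ and $K$ are threat problems after rescaling.

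Define $\hat G,\hat K,\hat H,\hat P$ by minimizing only over the mixed actions found. Each is piecewise linear with polynomially many pieces. Each exceeds the true function by between $0$ and $\delta(1+|d|)$. Using hats for all derived objects, we get
$$\hat\varphi(w)\le\varphi(w+\delta)+\delta,\qquad\hat\psi_{\mu,\nu}\le\psi_{\mu,\nu}+\delta(1+\nu).$$

Minimize $\max\{\hat\varphi(w),\hat\psi_{\mu,\nu}(w)\}$ over $w\in[-1,2]$ and $0\le\mu\le\nu\le1/\zeta$. Let $\hat\theta$ be the minimum plus $2\eta$. Since $\theta+\eta<1$, Lemma 11(i) at $w^+$ gives $\theta\le\hat\theta\le\theta+O(\eta)$. Shifting offers down gives
$$Q_\theta(d)\le\hat Q_{\hat\theta}(d)\le Q_\theta(d)+O(\eta)(1+d).$$
Let $\alpha$ maximize $u_1$ subject to margin $4\eta$ in the hatted program. Then $\mathrm{OPT}-\varepsilon/2\le u_1(\alpha)\le\mathrm{OPT}$.

**Constructing the GPA.** Put $z_i=u_i(\alpha)-3\eta$, so that $z_3\ge V+\eta$. Run the proof of Lemma 10 with hats. Lemmas 8 and 9 hold with hats, using only the listed mixed actions. The number $d$ in Step 3 is at most $2/\eta$. Two adjustments are needed.

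- In Step 1, $\hat\varphi(y_3)>\hat\theta$ implies $\varphi(y_3+\delta)>\hat\theta-\delta$. Since $s(\pi^0_\tau)\le\tau(\hat\theta-\delta)$ for large $\tau$, the joint threat obtained is $y+(0,\delta)$.
- The multiplier $\mu$ covering a point $y$ might exceed $2/\eta$. Here $0\le y_2\le1$, so the action attaining $\hat G(\mu)$ holds $u_3$ to at most $y_3+1/\mu$. Then $\hat G(2/\eta)\le2+(2/\eta)y_3$, so $y+(0,\eta)$ is covered with multiplier $2/\eta$.

Raising $y_3$ and $z_3$ equally preserves the hypotheses of Lemma 9(ii). Hence $z+(0,t)$ is enforceable for some $t\in[0,2\eta]$, with all constants $\mathrm{poly}(n,\Lambda)$. Lemma 7(ii) gives the GPA.

**Running time.** The polytope $\{u(\alpha)\}\subset\mathbb R^3$ has polynomially many facets. So each of the constantly many parameters above is specified by a first-order formula over the reals with boundedly many variables and polynomially many polynomials of bounded degree. Such parameters can be found in polynomial time, as algebraic numbers of bounded degree [BPR06]. The GPA keeps a constant number of running sums and chooses its mixed actions from the lists. ∎

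Threat problems can be solved to accuracy $\delta$ in time $n^{O(\log n/\delta^2)}$ [HHMS08, Theorem 1]. If some player has at most $k$ actions, time $(n/\delta)^{O(k)}$ suffices, by the arguments of the same paper. If that player minimizes, discretize his mixed action and solve linear programs. If he maximizes, the minimizers need supports of size at most $k$, which can be enumerated and discretized.

**Corollary 1.** *Up to a factor polynomial in the input size, the algorithm of Theorem 2 runs in time $n^{\mathrm{poly}(\Lambda)\log n}$. If some player has at most $k$ actions, it runs in time $(n\Lambda)^{O(k)}$.*

The threat problems cannot be avoided.

**Observation 1.** *Approximating $V_g=\min_{x_1,x_2}\max_{a_3}g$ within $\varepsilon$ reduces to approximating OPT within $\varepsilon/2$ in a game with $\gamma=\rho=1/2$.*

*Proof.* Set $u_2=0$ and $u_3=g/2$. Give Player 1 a new action that yields $u_2=u_3=1$, and put $u_1=1-u_3$ everywhere. Then $W_1=1$, $W_2\le1/2$, $\theta^\pm=0$, and $K(d)=dV_g/2$ for $d\ge0$. The new action has margin $1/2$. The constraints reduce to $u_3\ge V_g/2$, so $\mathrm{OPT}=1-V_g/2$. ∎

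By [EHV12], approximating OPT within a small constant is therefore as hard as detecting planted cliques, even in these games.

## References

- [BCI+10] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 2010.
- [Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- [BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- [CAK23] N. Collina, E. R. Arunachaleswaran, M. Kearns. Efficient Stackelberg strategies for finitely repeated games. *AAMAS*, 2023. arXiv:2207.04192.
- [CFLW26] N. Collina, E. J. Fullerton, J. Liu, S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.
- [CS06] V. Conitzer, T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
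- [EG92] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- [EHV12] K. Eickmeyer, K. A. Hansen, E. Verbin. Approximating the minmax value of 3-player games within a constant is as hard as detecting planted cliques. ECCC TR12-025, 2012.
- [FM86] D. Fudenberg, E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 1986.
- [Gos95] O. Gossner. The folk theorem for finitely repeated games with mixed strategies. *International Journal of Game Theory*, 1995.
- [HHMS08] K. A. Hansen, T. D. Hansen, P. B. Miltersen, T. B. Sørensen. Approximability and parameterized complexity of minmax values. arXiv:0806.4344, 2008.
- [HS21] M. Hall-Andersen, N. I. Schwartzbach. Game theory on the blockchain: a model for games with smart contracts. arXiv:2107.04393, 2021.
- [LS05] M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 2005.
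- [PC09] A. Pavan, G. Calzolari. Sequential contracting with multiple principals. *Journal of Economic Theory*, 2009.
- [Rad85] R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 1985.
- [SS87] S. Spear, S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.
- [ZT15] S. Zuo, P. Tang. Optimal machine strategies to commit to in two-person repeated games. *AAAI*, 2015.

## A Proofs from Section 4.1

### A.1 Proof of Lemma 3

Center at $z$. Since $G\ge0$ on $[d,\infty)$, for every $x_1$ and $\lambda\ge0$ some pair $(a_2,a_3)$ makes $\lambda_1u[d]+\lambda_2u_3$ nonnegative in expectation. Players 2 and 3 know $\sigma$, so they have a deterministic plan that steers $(-u[d],-u_3)$. Restart the sums every $L=\lceil T^{2/3}\rceil$ rounds.

By Lemma 1, the plan loses $O(\sqrt L)$ per block in each of $u[d]$ and $u_3$, in expectation, even if it is stopped early. The total expected loss is $O(T^{2/3})$. The same holds from any intermediate history, since the unfinished block costs $O(L)$.

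Player 2 follows the plan until Player 3 first departs from it. From the next round on, he implements the continuation point supplied by the hypothesis. By (F1), Player 3 has a best response that is deterministic up to his departure and implements that point afterwards.

Consider a history of positive probability at which he is about to depart, and let $Y$ be the expected remaining payoff. He could obey forever, so $Y_3\ge-O(T^{2/3})$. The hypothesis gives $Y[c]\ge-O(T^{2/3})$. Hence
$$Y[d]=Y[c]+(d-c)Y_3\ge-O(T^{2/3}).$$
Adding the rounds before the departure proves both bounds. ∎

### A.2 Proof of Lemma 4

Center at $z$. If $e\le\eta/B$, then $H(0)\ge0$ and Lemma 2 suffices. Otherwise put
$$\delta=\frac{\eta}{2B},\qquad N=\frac{nB}{\delta},\qquad C=B+(e-c)\Big(B+\frac Ne\Big).$$
We show by induction on the horizon that every $\sigma$ has some $U\in S(\sigma)$ with $U_2\ge-C$ and $U[e]\ge-C$. Horizon 0 is trivial. Take such points $U^a$ for the continuations, and let $\bar U(a_2,a_3)$ be their average over $a_1\sim x_1$.

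**Case 1: every $a_3$ has some $a_2$ with $\bar U_2(a_2,a_3)\ge N-C$.** Consider the one-shot game in which Player 2 receives $u[e]$ and Player 3 receives $u_3+\bar U_3$. In this game, Player 2's action is replaced by a uniform one with probability $\delta$. Take a Nash equilibrium and form $U$ by (F1).

Player 2 gets at least $(1-\delta)\eta-\delta B\ge0$ in the one-shot game, so $U[e]\ge-C$. Every $a_2$ has probability at least $\delta/n$, so $U_2\ge-B-C+\delta N/n=-C$.

**Case 2: some $a_3^*$ has $\bar U_2(a_2,a_3^*)<N-C$ for all $a_2$.** Since $\bar U[e]\ge-C$, we have $\bar U_3(a_2,a_3^*)\ge-N/e$ for all $a_2$. Since $P\ge0$ on $[0,e]$, the minimax theorem gives $x_2$ with both $u_2\ge0$ and $u[e]\ge0$ at $(x_1,x_2,a_3^*)$.

Player 2 plays $x_2$. After $a_3^*$ he continues with $U^a$. After any other action of Player 3, he continues with the point of Lemma 2 for the multiplier $c$.

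If $a_3^*$ is a best reply, both inequalities hold. Otherwise a best reply gives $U_3\ge-B-N/e$, because $a_3^*$ was available, and it gives $U[c]\ge-B$. For $d\in\{0,e\}$ we conclude that $U[d]=U[c]+(d-c)U_3\ge-C$. ∎

### A.3 Proof of Lemma 6

Choose $c\in[0,d]$ with $y[c]\le F_\theta(c)$. Let $\sigma$ have horizon $\tau\le T$. Some $\tau u(\alpha)\in S(\sigma)$ has third coordinate $r(\sigma)$. By Lemma 5, $s(\sigma)\ge\tau\max\{\theta,u_2(\alpha)\}-O(T^{2/3})$. Therefore
$$s(\sigma)+c\,r(\sigma)\ge\tau y[c]-O(T^{2/3}).$$
In particular, any outcome of $\sigma$ satisfies the hypothesis of Lemma 3.

Center at $y$, so that $|u_3|\le1$ and $K(d)\ge0$. There is $\Delta=O(T^{2/3})$ such that, for every $\sigma$ of horizon at most $T$:

1. $s(\sigma)+c\,r(\sigma)\ge-\Delta$;
2. some $U\in S(\sigma)$ has $U[d]\ge-\Delta$ and $U_3\ge-\Delta$.

Say that $\sigma$ *pays $q$ at loss $\ell$* if $q\ge r(\sigma)$ and some $U\in S(\sigma)$ has $U_3\ge q$ and $U_2+dq\ge-\ell$. We must show that $\sigma$ pays $r(\sigma)$ at loss $O(T^{2/3})$.

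Put $L=\lceil\sqrt T\rceil$ and $\ell_0=\Delta+d(\Delta+L)$. By item 1, $\sigma$ pays $r(\sigma)$ at loss $\ell_0$ whenever $r(\sigma)\ge-\Delta-L$. By item 2, every $\sigma$ pays some *high amount* $q\ge-\Delta$ at loss $\ell_0$.

**A composition rule.** Suppose each $\sigma|a$ pays $q_a$ at loss $\ell$. Fix $x_2$ and $a_3$, and suppose
$$q:=\mathbb E_{x_1,x_2,a_3}(u_3+q_a)\ \ge\ \max_{a_3'}\mathbb E_{x_1,x_2,a_3'}\big(u_3+r(\sigma|a)\big).\tag{1}$$
Then $\sigma$ pays $q$ at loss $\ell-u(x_1,x_2,a_3)[d]$. To see this, use the paying points after $a_3$, and points with $U_3=r(\sigma|a)$ after all other actions. By (1), $a_3$ is a best reply, so (F1) applies.

Let $I(\tau,M,\ell)$ be the statement that every $\sigma$ of horizon $\tau$ pays every $q\in[r(\sigma),\max\{r(\sigma),-M\}]$ at loss $\ell$. Clearly $I(0,0,\ell_0)$ holds. Assume $I(\tau,M,\ell)$ with $\ell\ge\ell_0$ and $\tau<T$. We can extend it in two ways.

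**An imitation round gives $I(\tau+1,M+1,\ell)$, provided $M+1\le\Delta+L$.** If $r(\sigma)\ge-M-1$, the choice of $\ell_0$ suffices. Otherwise let $x_2$ attain the minimum in (F2). Since $K(d)\ge0$, some $a_3$ has $u(x_1,x_2,a_3)[d]\ge0$.

As the $q_a$ range over their intervals, $\mathbb E(u_3+q_a)$ ranges over an interval. Its lower end is at most $r(\sigma)$, and its upper end is at least $-M-1$. So every $q\in[r(\sigma),-M-1]$ is attained. Each satisfies (1), whose right side is $r(\sigma)$.

**A lottery round gives $I(\tau+1,\Delta+1,\ell+B)$.** Fix distinct actions $b,b'$ of Player 2. Consider two assignments of the $q_a$. The first has $q_a=r(\sigma|a)$ for all $a$. The second uses a high amount when $a_2=b$, and $r(\sigma|a)$ otherwise.

For each assignment, the function $x_2\mapsto\max_{a_3}\mathbb E(u_3+q_a)$ is continuous. Each of its values satisfies (1) with a maximizing $a_3$, and so is paid at loss $\ell+B$. The first function takes the value $r(\sigma)$. The second is at least $-\Delta-1$ at $b$. They agree at $b'$, so their ranges together form an interval containing all the required amounts.

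Now alternate one lottery round with $L-1$ imitation rounds. At horizon $T$ the loss is at most $\ell_0+B(T/L+1)=O(T^{2/3})$. ∎

## B Proofs from Section 4.2

In each proof we center at $z$.

### B.1 Proof of Lemma 7

By Carathéodory's theorem, we may assume that $\alpha$ is supported on at most four profiles. In round $t$, prescribe the profile $a$ whose count lags furthest behind $t\alpha(a)$. No count exceeds its quota by more than 1, so none lags by more than 3. Every stretch of $t$ rounds therefore has payoff $tu(\alpha)+O(1)$.

The GPA $\sigma$ follows this sequence until the first deviation. It then switches to $\chi$ if Player 3 deviated, alone or together with Player 2. Otherwise it switches to $\pi$. Let $D$ count the rounds from the first deviation onward, with $D=0$ if there is none.

Fix $\sigma_2$ and a deterministic best response. After a deviation by Player 2 alone, (E1) and (F3) bound his remaining payoff by $O(T^{2/3})$.

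At a history of positive probability where Player 3 is about to make the first deviation, let $Y$ be the expected remaining payoff. By (E2), $Y[\mu]\le O(T^{2/3})$. He could instead obey until Player 2 deviates, and then best respond. If $\mu>0$, then (E3) and $u_3(\alpha)\ge0$ give $Y_3\ge-O(T^{2/3})$. So $Y_2\le O(T^{2/3})$ whether or not $\mu>0$. Thus
$$U_2\le(T-\mathbb ED)\,u_2(\alpha)+O(T^{2/3}).\tag{2}$$
By (F3), this holds for all best responses.

Now let Player 2 follow the sequence and answer a deviation by holding Player 3 to $r(\chi)$. Player 3 then earns at most $(T-D)u_3(\alpha)+O(T^{2/3})$, while obedience earns $Tu_3(\alpha)-O(1)$.

In case (i), this gives $r(\sigma)\le O(T^{2/3})$, and (2) gives $s(\sigma)\le O(T^{2/3})$.

In case (ii), it forces $D=O(T^{2/3})$, so $s(\sigma)\ge Tu_2(\alpha)-O(T^{2/3})$. By (2) and $u_2(\alpha)\ge\eta$, every outcome has $\mathbb ED=O(T^{2/3})$. ∎

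### B.2 Proof of Lemma 8

After centering, $H\le0$ on $(-\infty,\mu]$, $P(\mu)\le-\eta$ and $G(\nu)\le0$. The first bound lets Players 1 and 3 steer $(u[\mu],-u_3)$. Let $(x_1^*,a_3^*)$ attain $P(\mu)$, and put $L=\lceil T^{2/3}\rceil$. Player 1 repeats the following cycle.

1. *Review.* For $L$ rounds she plays her part in steering, with the sums restarted. Let $X$ be the positive part of the realized sum of $u[\mu]$.
2. *Repayment.* For $\lceil X/\eta\rceil$ rounds she plays $x_1^*$. If Player 3 fails to play $a_3^*$ in one of them, he *defaults*. She then plays the minimizer of $G(\nu)$ for the rest of the game.

From any history before default, Player 3 can play his part in all reviews and repayments. The current cycle costs him $O(L)$. By Lemma 1, each later cycle costs him $O(\sqrt L)$ in expectation, repayment included. He thus secures $-O(L+T/\sqrt L)=-O(T^{2/3})$. This proves the bound on $r$.

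Fix $\sigma_2$ and a deterministic best response. Whether Player 3 defaults in a round is then determined by the preceding history. So each obeyed repayment round has conditional expected $u[\mu]$ at most $-\eta$. Count such a round as $-\eta$, and each review round at its realized value. Completed cycles then contribute at most 0, and an unfinished cycle at most $BL$. Hence the expected sum of $u[\mu]$ before default is at most $BL$.

At a history of positive probability where he is about to default, the expected remaining payoff has $Y_3\ge-O(T^{2/3})$ and $Y[\nu]\le B$. Therefore
$$Y[\mu]=Y[\nu]-(\nu-\mu)Y_3\le O(T^{2/3}).$$
It follows that $U[\mu]\le O(T^{2/3})$, and so $U_2=U[\mu]-\mu U_3\le O(T^{2/3})$. By (F3), this bounds $s$. ∎

### B.3 Proof of Lemma 9

The bound on $K$ lets Players 1 and 2 steer $(u[\mu],u_3)$. Player 1 plays her part. Let $X$ be the realized payoff vector so far. She raises an *alarm* when $X[\mu]$ or $X_3$ first exceeds $T^{2/3}$. If Player 2 plays his part, Lemma 1 and Markov's inequality bound the probability of an alarm by $O(T^{-1/3})$, whatever Player 3 does.

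(i) After an alarm, Player 1 plays the minimizer of $G(\mu)$. Then $U[\mu]\le T^{2/3}+B$ against any behavior. If Player 2 plays his part, then $U_3\le O(T^{2/3})$ against any behavior of Player 3.

(ii) After centering, $y_3\ge0$ and $y_2\le-\mu y_3$. Player 1 stops at the first time $t$ at which there is an alarm, or $X_3\le-(T-t)y_3$, or $t=T$. She then plays the joint threat for $y$.

Increments are bounded, so at the stopping time $X[\mu]\le T^{2/3}+B$ and $X_3\ge-(T-t)y_3-O(1)$. Hence $X_2\le\mu(T-t)y_3+O(T^{2/3})$. By (F3), the continuation adds at most $(T-t)y_2+O(T^{2/3})$. So $s\le O(T^{2/3})$.

To bound $r$, let Player 2 play his part and then hold Player 3 to at most $(T-t)y_3+O(T^{2/3})$. Without an alarm, the total for Player 3 is at most $O(T^{2/3})$. Alarms add $O(T^{2/3})$ in expectation. ∎

## C Proofs from Section 4.3

### C.1 Proof of Lemma 11

(i) For $d\le0$ we have $dW_1\le H(d)\le1+dW_1$. If $w\ge W_1+\zeta$, then $d=-1/\zeta$ already gives a value of at least 1. If $w\le W_1-\zeta$, then every $d<-1/\zeta$ gives a negative value, which is less than $H(0)$.

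For $\nu\ge0$ we have $\nu W_2\le G(\nu)\le1+\nu W_2$. If $w\le W_2-\zeta$, then every $\nu>1/\zeta$ gives $\psi_{\mu,\nu}(w)>1\ge\psi_{0,0}(w)$. If $w\ge W_2+\zeta$, truncate $\mu$ and $\nu$ at $1/\zeta$. The $H$ term does not increase. Since $P\le G$, any changed $P$ or $G$ term becomes at most $0\le H(0)$. The Lipschitz bounds follow.

(ii) Let $w^*=\sup\{w:\varphi(w)\le\psi(w)\}$, which lies in $[0,W_1]$. For $w'<w^*<w''$, monotonicity gives
$$\max\{\bar\varphi(w'),\psi(w'')\}\le\theta^-\le\theta^+\le\min\{\psi(w'),\bar\varphi(w'')\}.\tag{3}$$
Choose such $w',w''$ within $5\zeta$ of $w^*$ and at distance at least $\zeta$ from both $W_i$. The interval $[w',w'']$ is at distance at least $\gamma/4$ from one of the $W_i$. By (i), one of $\bar\varphi,\psi$ varies on it by at most $40\zeta/\gamma=\eta$. So $\theta^+-\theta^-\le\eta$ for every $\eta$. Take $(w^-,w^+)=(w',w'')$ if that function is $\bar\varphi$, and the reverse if it is $\psi$.

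(iii) Both $W_1$ and $W_2$ are Lipschitz functions of $u_3$. They are differentiable almost everywhere, and their gradients agree almost everywhere on $\{W_1=W_2\}$ [EG92, Section 3.1]. By (ii), it suffices to treat a point where $W_1=W_2=W$ and both have the same gradient $g$. There,
$$H(d)-dW=d\big(W_1(u_3+u_2/d)-W\big)\to g\cdot u_2\quad\text{as }d\to-\infty,$$
$$G(\nu)-\nu W=\nu\big(W_2(u_3+u_2/\nu)-W\big)\to g\cdot u_2\quad\text{as }\nu\to\infty.$$

Suppose $\theta^-<p<\theta^+$. By (3), neither $\bar\varphi$ nor $\psi$ is continuous at $w^*$, so $w^*=W$. The function $\varphi$ is nondecreasing and lower semicontinuous, hence left-continuous. So (3) gives $\varphi(W)<p$, and therefore $\psi(W)\ge\theta^+$.

By the two limits, some $\nu_0$ has $G(\nu_0)-\nu_0W<p$. For each $w>W$, (3) gives $\mu,\nu$ with $\psi_{\mu,\nu}(w)<p$. Truncating them at $\nu_0$ preserves this inequality. Hence $\psi(W)\le p+\nu_0(w-W)$. Letting $w\downarrow W$ contradicts $\psi(W)\ge\theta^+$. ∎

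### C.2 Proof of Lemma 12

Let $R\subset\mathbb R^2$ be the set defined by the constraints of $\mathrm{LP}(\theta^-)$. It is closed, convex and upward closed. Suppose no $\alpha$ has positive margin. Separation gives a nonzero $\lambda\ge0$ with
$$\max_a\lambda\cdot(u_2(a),u_3(a))\le\inf_{z\in R}\lambda\cdot z .$$

Fix $a_1$ and let Player 1 play it in every round. By Theorem 1(a), the normalized outcomes have a limit point whose last two coordinates lie in $R$. That point must be a mixture of maximizing profiles that contain $a_1$.

By general position there are at most two maximizing profiles. Since $|A_1|\ge2$, there are exactly two, and they differ in Player 1's action. Their payoff pairs $p,p'$ therefore both lie in $R$. As $p$ and $p'$ share no coordinate, $\lambda$ is proportional to $(1,\mu)$ for some $\mu>0$.

The midpoint of $p$ and $p'$ satisfies the first constraint strictly. It satisfies the constraint for $d$ with slack at least $|d-\mu|\,|p_3-p_3'|/2$. Finally, take the profile of $p$ and change Player 2's action. No action of Player 3 then gives a maximizing profile, so $K(\mu)<p[\mu]$. The slack is therefore also bounded away from zero near $d=\mu$. The midpoint has positive margin, a contradiction. ∎
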